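# Characterization and Existence of Nash Equilibria in a Two-controller System under Delayed and Asymmetric Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonzero-sum linear-quadratic-Gaussian (LQG) game of Li, Qi and Ding, in which controller 2 receives the past measurements and inputs of controller 1, but not conversely. Strategies are pure. The measurement covariances and three of the four input weights are positive definite. On a finite horizon we characterize the outcomes of all Nash equilibria, linear or not, and all affine equilibria. We then prove existence without a smallness or genericity assumption. If both input matrices have full row rank, one eigenvalue test guarantees an equilibrium for all horizons, sensors and noise statistics. The test is always passed when the terminal weights are equal. It is necessary for this guarantee when the system matrix is invertible and not a multiple of the identity. For the discounted infinite horizon, under stabilizability and detectability conditions, we determine which stable linear controllers of player 1 are supported by sequentially rational, time-invariant linear reactions. Such equilibria exist for almost all data, at each discount factor. An example shows that the equilibrium formula of Li, Qi and Ding needs correction.

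**Index Terms.** Noncooperative game, asymmetric information, LQG control, Riccati equations, existence of equilibrium.

## I. Introduction

Controllers that share a plant often have different objectives and different data. When data flow in one direction only, the better informed controller can influence what the other one estimates. It can also react to what the other one does. An equilibrium must account for both effects.

### A. Related works

Başar [2] gave conditions for a unique affine equilibrium when observations are shared with a one-step delay, and showed that this result fails once inputs are shared too. Gupta et al. [3] computed Markov perfect equilibria when common beliefs do not depend on the strategies. That hypothesis fails here, because the input of controller 2 is hidden and affects the measurements of controller 1.

With strategy-dependent beliefs, equilibrium becomes a forward–backward problem. Vasal and Anastasopoulos [4] derived one for LQG games with private types and gave solvability conditions for scalar actions. Cisternas and Kolb [5] solved one by a fixed-point method in a continuous-time signaling model. Babichenko [6] showed that fixed points of an impulse-response system are Nash equilibria. Guan, Shames and Summers [7] computed approximate equilibria of zero-sum games. Similar coupled gain equations occur in two-player team problems [8].

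The closest work is that of Li, Qi and Ding [1], whose model and common–private decomposition we use. Their Theorem 1 asserts a unique linear state-feedback equilibrium, provided that certain Riccati equations are uniquely solvable. Its derivation lets controller 1 choose the common part of the input of controller 2. The resulting strategies are in general not an equilibrium of the original game, as Section IV shows.

We borrow three further ideas. Linear terms that vanish in equilibrium but alter incentives come from incentive design [9]. Trigger strategies and self-enforcing punishments come from repeated games [10], [11].

### B. Contribution

Under Assumption 1 below, we prove the following results.

(1) For any dimensions and any finite horizon, we give necessary and sufficient conditions for all equilibrium outcomes and for all affine equilibria (Theorem 1). Deviations may be arbitrary Borel strategies.

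(2) We derive forward–backward equations for an outcome of the feedback form sought in [1], and we prove that they are solvable (Theorem 2). This requires an eigenvalue test, full row rank of $B_1$, and a rank condition on $B_2$ or $C_1$. For the terminal weights used in [1], the test is automatic. If it fails and $A$ is invertible and not a multiple of $I$, then some horizon, sensors and noise statistics leave the game with no equilibrium.

(3) For the discounted game, under Assumption 2, we give an exact finite-dimensional criterion for supporting a stable linear controller by sequentially rational, time-invariant linear reactions (Theorem 3). The zero controller meets it for almost all data (Corollary 2).

Section II states the game and Section III the results. Section IV gives examples, Section V concludes, and the Appendix contains the longer proofs.

**Notation.** We write $|x|_Q^2=x^\top Qx$ and $y_{<k}=(y_0,\dots,y_{k-1})$. Vertical stacking is $(a;b)$, and $B^+$ is a right inverse of $B$. The symbol $\top$ never conjugates, while $X^{\mathsf H}$ is the conjugate transpose. A sequence $(\phi_j)$ is identified with $\phi(\zeta)=\sum_j\phi_j\zeta^j$, so products are convolutions. A rational matrix is *stable* if it has no poles in $|\zeta|\le1$.

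## II. Problem Formulation

### A. System Model

Consider
$$x_{k+1}=Ax_k+B_1u^1_k+B_2u^2_k+w_k,\qquad y^i_k=C_ix_k+v^i_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and $u^i_k\in\mathbb R^{m_i}$. The vectors $x_0\sim\mathcal N(\mu,\Sigma_0)$, $w_k\sim\mathcal N(0,Q_w)$ and $v^i_k\sim\mathcal N(0,Q_{v^i})$ are independent. Controller $i$ minimizes
$$J^i=\mathbb E\Big[\sum_{k=0}^N\big(|x_k|^2_{Q_i}+|u^1_k|^2_{S_i}+|u^2_k|^2_{R_i}\big)+|x_{N+1}|^2_{P^i}\Big].\tag{2}$$

**Assumption 1.** All weights are positive semidefinite, and $S_1,R_1,R_2,Q_{v^1},Q_{v^2}$ are positive definite.

This assumption holds throughout. It implies that both inputs are square integrable whenever $J^1<\infty$.

### B. Asymmetric Information Structure

Put $y_k=(y^1_k;y^2_k)$, $C=(C_1;C_2)$ and $Q_v=\operatorname{diag}(Q_{v^1},Q_{v^2})$. The information at time $k$ is
$$\mathcal F^1_k=\sigma(y^1_{<k},u^1_{<k}),\qquad \mathcal F^2_k=\sigma(y_{<k},u^1_{<k},u^2_{<k}).\tag{3}$$
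We write $\hat x^i_k=\mathbb E[x_k\mid\mathcal F^i_k]$.

### C. The Game-theoretic Formulation

A *strategy* $\gamma^i$ is a sequence of Borel maps from the data in (3) to $u^i_k$. A deviating controller faces the strategy of its opponent, as in the best-response analysis of [1].

**Definition 1.** A pair $(\gamma^1,\gamma^2)$ is a Nash equilibrium if both costs are finite and neither controller can lower its cost by changing its own strategy.

Substituting earlier inputs recursively gives $u^1_k=f_k(y^1_{<k})$ and $u^2_k=g_k(y_{<k})$. We call $f$ the *plan* and $(f,g)$ the *outcome*. The plan depends on $\gamma^1$ alone.

**Problem 1.** Describe the Nash equilibria of (1)–(3), and determine when one exists.

## III. Main Results

### A. The State Estimate and the Best Responses

Controller 2 knows all past inputs, so it uses the ordinary Kalman predictor [12]:
$$\hat x^2_{k+1}=A\hat x^2_k+B_1u^1_k+B_2u^2_k+G_k\nu_k,\qquad \nu_k=(\nu^1_k;\nu^2_k)=y_k-C\hat x^2_k.\tag{4}$$
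Here $G_k=A\Sigma_kC^\top(C\Sigma_kC^\top+Q_v)^{-1}$, and $\Sigma_k$ is the error covariance. The errors and innovations do not depend on the strategies. The $\nu_k$ are independent nondegenerate Gaussian vectors, and $\mathcal F^2_k=\sigma(\nu_{<k})$. Replacing $x_k$ by $\hat x^2_k$ changes each cost by a constant.

Every affine plan has a realization
$$\chi_{k+1}=A^c_k\chi_k+B^c_ky^1_k,\qquad f_k=C^c_k\chi_k,\tag{5}$$
with $\chi_0$ deterministic. For instance, $\chi_k$ may store $(1,y^1_{<k})$. Let $\xi_k=(\hat x^2_k;\chi_k)$, and let $a_k=u^1_k-f_k$ be the departure from the plan. Then
$$\xi_{k+1}=\mathsf A_k\xi_k+\mathsf B_1a_k+\mathsf B_2u^2_k+\omega_k,\qquad 
\mathsf A_k=\begin{bmatrix}A&B_1C^c_k\\B^c_kC_1&A^c_k\end{bmatrix},\tag{6}$$
where $\mathsf B_i=(B_i;0)$ and $\omega_k=(G_k\nu_k;B^c_k\nu^1_k)$.

Put $\mathsf C_k=[0,\ C^c_k]$ and $\mathsf Q^i_k=\operatorname{diag}(Q_i,0)+\mathsf C_k^\top S_i\mathsf C_k$. Starting from $\Pi^i_{N+1}=\operatorname{diag}(P^i,0)$, define
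$$\begin{aligned}
H_k&=R_2+\mathsf B_2^\top\Pi^2_{k+1}\mathsf B_2,& K_k&=-H_k^{-1}\mathsf B_2^\top\Pi^2_{k+1}\mathsf A_k,\\
\bar A_k&=\mathsf A_k+\mathsf B_2K_k,&\Pi^i_k&=\mathsf Q^i_k+K_k^\top R_iK_k+\bar A_k^\top\Pi^i_{k+1}\bar A_k.
\end{aligned}\tag{7}$$
These recursions are always solvable. The marginal costs of the two inputs to controller 1 are given by
$$\Gamma^1_k=S_1\mathsf C_k+\mathsf B_1^\top\Pi^1_{k+1}\bar A_k,\qquad \Gamma^2_k=R_1K_k+\mathsf B_2^\top\Pi^1_{k+1}\bar A_k.\tag{8}$$

Write $r_k=u^2_k-K_k\xi_k$, and mark the trajectory with $a=r=0$ by a star. Its costs are
$$J^i_*=|\xi_0|^2_{\Pi^i_0}+\sum_{k=0}^N\operatorname{Tr}\big(\Pi^i_{k+1}\operatorname{Cov}\omega_k+Q_i\Sigma_k\big)+\operatorname{Tr}(P^i\Sigma_{N+1}).\tag{9}$$
Finally, set $\mathcal G_k=\sigma(y^{1*}_{<k})$, $\bar\xi_k=\mathbb E[\xi^*_k\mid\mathcal G_k]$ and $\Xi_k=\mathbb E[\bar\xi_k\bar\xi_k^\top]$.

**Lemma 1.** Fix the plan (5).

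1) If $a=0$, then $J^2=J^2_*+\mathbb E\sum_k|r_k|^2_{H_k}$.

2) Suppose that each $r_k$ is a fixed linear function of $a_{<k}$. Then the strategies of controller 1 generate exactly the $(\mathcal G_k)$-adapted processes $a$. For square integrable $a$,
$$J^1=J^1_*+2\,\mathbb E\sum_k(a_k^\top\Gamma^1_k+r_k^\top\Gamma^2_k)\xi^*_k+\mathbb E\,\mathcal Q(a,r).\tag{10}$$
The quadratic form $\mathcal Q\ge0$ is the cost of controller 1 in the noise-free system started at zero.

*Proof.* Part 1 is the usual completion of squares for (6).

For part 2, the difference $\delta_k=\xi_k-\xi^*_k$ satisfies $\delta_0=0$ and $\delta_{k+1}=\bar A_k\delta_k+\mathsf B_1a_k+\mathsf B_2r_k$. Hence $y^1_k-y^{1*}_k$ is a fixed linear function of $a_{<k}$. By induction, $y^1_{<k}$ and $y^{1*}_{<k}$ determine each other, which proves the first claim.

Since $\omega_k$ is independent of $\delta_{k+1}$, equations (7) and (8) show that half the expected cross term at stage $k$ is
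$$\mathbb E\big[(a_k^\top\Gamma^1_k+r_k^\top\Gamma^2_k)\xi^*_k+\delta_k^\top\Pi^1_k\xi^*_k-\delta_{k+1}^\top\Pi^1_{k+1}\xi^*_{k+1}\big].$$
Summing and adding the terminal cost gives (10). ∎

### B. The Nash Equilibria

**Theorem 1.** For every finite horizon the following statements hold.

1) A Borel pair $(f,g)$ with finite costs is the outcome of a Nash equilibrium if and only if $g$ minimizes $J^2(f,\cdot)$ and, under $(f,g)$,
$$S_1u^1_N+B_1^\top P^1\,\mathbb E[x_{N+1}\mid\mathcal F^1_N]=0\quad\text{a.s.}\tag{11}$$

2) A pair of affine strategies with plan (5) is a Nash equilibrium if and only if $\gamma^2$, after substitution of its own earlier inputs, has the form
$$u^2_k=K_k\xi_k+\sum_{j<k}\Psi_{kj}a_j,\tag{12}$$
where the matrices $\Psi_{kj}$ solve the linear equations
$$\Big(\Gamma^1_j+\sum_{k=j+1}^N\Psi_{kj}^\top\Gamma^2_k\bar A_{k-1}\cdots\bar A_j\Big)\Xi_j=0,\qquad 0\le j\le N.\tag{13}$$
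The equilibrium costs are then (9).

*Proof.* See Appendix A. ∎

Thus, in part 1, only the last input of controller 1 must satisfy an optimality condition of its own. This gives large families of equilibria with no rank assumption.

**Corollary 1.** Suppose that $B_1^\top P^1=0$, or that $S_2\succ0$ and $S_1^{-1}B_1^\top P^1=S_2^{-1}B_1^\top P^2$. Then any affine rules $f_0,\dots,f_{N-1}$ extend to the plan of a Nash equilibrium.

*Proof.* In the first case take $f_N=0$ and $u^2_k=K_k\xi_k$.

In the second case, minimize $J^2$ jointly over affine $f_N$ and over inputs $u^2_k$ affine in $\nu_{<k}$. On a sublevel set the coefficients of $u^2$ are bounded, since $R_2\succ0$. The second moment matrix of $(1;y^1_{<N})$ is a continuous, positive definite function of these coefficients alone. As $S_2\succ0$, the coefficients of $f_N$ are bounded too. Hence a minimizer exists.

By Lemma 1, the best response to an affine plan is affine in $\nu$, so the minimizing $u^2$ is a best response. Stationarity in $f_N$ makes the Gaussian vector $S_2u^1_N+B_1^\top P^2x_{N+1}$ orthogonal to $(1;y^1_{<N})$. Its conditional mean therefore vanishes, which gives (11). ∎

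### C. Existence via Common–private Information Decomposition

In general (11) is a nonlinear fixed-point condition, because controller 2 manipulates the estimate that appears in it. We look for an outcome of the form used in [1]:
$$\begin{aligned}
u^1_k&=F_k\hat x^1_k,\qquad u^2_k=\hat K_k\hat x^1_k+\tilde K_k(\hat x^2_k-\hat x^1_k),\\
\hat x^1_{k+1}&=\hat A_k\hat x^1_k+L_k(y^1_k-C_1\hat x^1_k),\qquad \hat x^1_0=\mu.
\end{aligned}\tag{14}$$
Put $\tilde A_k=A+B_2\tilde K_k-L_kC_1$. The forward equations start from $\Delta_0=0$:
$$\begin{aligned}
\Upsilon_k&=C_1(\Delta_k+\Sigma_k)C_1^\top+Q_{v^1},\\
L_k&=\big[(A+B_2\tilde K_k)\Delta_k+A\Sigma_k\big]C_1^\top\Upsilon_k^{-1},\\
\Delta_{k+1}&=\tilde A_k\Delta_k\tilde A_k^\top+\operatorname{Cov}(G_k\nu_k-L_k\nu^1_k).
\end{aligned}\tag{15}$$
The backward equations define forms $V_k(z,d)=z^\top X_kz+2d^\top Y_kz+d^\top Z_kd$, starting from $V_{N+1}=|z+d|^2_{P^2}$:
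$$V_k(z,d)=|z+d|^2_{Q_2}+|F_kz|^2_{S_2}+|\hat K_kz+\tilde K_kd|^2_{R_2}+V_{k+1}(\hat A_kz+L_kC_1d,\ \tilde A_kd).\tag{16}$$
The gains of controller 2 must satisfy
$$R_2\hat K_k+B_2^\top Y_{k+1}\hat A_k=0,\tag{17}$$
$$R_2\tilde K_k+B_2^\top(Z_{k+1}\tilde A_k+Y_{k+1}L_kC_1)=0.\tag{18}$$

Let $\Theta=I+B_1S_1^{-1}B_1^\top P^1+B_2R_2^{-1}B_2^\top P^2$. When $\Theta$ is invertible and $\operatorname{rank}B_1=n$, we use the freedom left by Theorem 1 to choose, for a parameter $\epsilon\ge0$,
$$\begin{aligned}
\hat A_k&=\epsilon I,& F_k&=B_1^+(\epsilon I-A-B_2\hat K_k)\quad(k<N),\\
\hat A_N&=\Theta^{-1}A,& F_N&=-S_1^{-1}B_1^\top P^1\hat A_N.
\end{aligned}\tag{19}$$
Then $\hat A_k=A+B_1F_k+B_2\hat K_k$ for every $k$. At $k=N$, equations (16)–(19) give
$$Y_N=Q_2+A^\top P^2\Theta^{-1}A,\qquad Z_N=Q_2+A^\top P^2(I+B_2R_2^{-1}B_2^\top P^2)^{-1}A.\tag{20}$$
With these matrices, define
$$T(\rho)=R_2+B_2^\top\big((1-\rho)Z_N+\rho Y_N\big)B_2.$$

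**Condition (E).** The matrix $\Theta$ is invertible, and $T(0)^{-1}T(1)$ has no negative real eigenvalue.

Since $T(0)\succ0$, the second requirement says that $T(\rho)$ is invertible for $0\le\rho<1$. The condition does not involve the horizon, the sensors or the noise.

**Theorem 2.**

1) Let $\operatorname{rank}B_1=n$ and let (E) hold. Suppose that either

 (a) $\operatorname{rank}B_2=n$, or

 (b) $\operatorname{rank}C_1=n$ and $T(1)$ is invertible.

 Then, for every $N$, equations (15)–(19) have a solution for all sufficiently small $\epsilon\ge0$. Each solution makes (14) the outcome of a Nash equilibrium.

2) If, in addition, $A$ is invertible and $B_2^\top P^1-R_1R_2^{-1}B_2^\top P^2$ has rank $n$, then for $\epsilon>0$ this equilibrium can be taken affine.

3) Conversely, suppose that (E) fails and that $A$ is invertible and not a multiple of $I$. Then there are $N\in\{0,2\}$, sensors and Gaussian statistics, satisfying Assumption 1, for which the game has no Nash equilibrium.

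*Proof.* See Appendix B. ∎

**Remark 1.** Let $B_1,B_2$ have rank $n$, and let $A$ be invertible and not a multiple of $I$. Then (E) is necessary and sufficient for an equilibrium to exist for all horizons, sensors and statistics.

**Remark 2.** If $P^1=\alpha P^2$ with $\alpha\ge0$, then $\Theta=I+SP^2$ with $S\succeq0$. Hence $\Theta$ is invertible, $Y_N\succeq0$ and $T(1)\succ0$, so (E) holds. The recursions of [1] use $P^1=P^2=I$, and its numerical example has invertible $B_1,B_2$. Condition (E) also holds whenever $n=1$. Thus every game with a scalar state and $B_1,B_2\ne0$ has an equilibrium.

### D. Steady-State Nash Equilibrium

The reactions used above need not be optimal for controller 2 after a deviation has occurred. On an infinite horizon we can require that they are.

Replace (2) by the infinite sum of the stage costs weighted by $\beta^k$, where $0<\beta<1$. Multiplying each signal at time $k$ by $\beta^{k/2}$ removes the discount. It also multiplies $A,B_i,A^c,B^c$ by $\sqrt\beta$ and makes the noise covariances summable. We use these scaled quantities in this subsection and in Appendices C and D.

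**Assumption 2.** The pairs $(A,C)$ and $(A,Q_1^{1/2})$ are detectable. The plan (5) has constant matrices, and $A^c$ is Schur. The pair $(\mathsf A,\mathsf B_2)$ is stabilizable, and $(\mathsf A,(\mathsf Q^2)^{1/2})$ is detectable.

The zero plan, which has no state $\chi$, satisfies this under the assumptions of [1]. Let $\Pi^i,H,K,\bar A,\Gamma^i$ be the stationary solution of (7)–(8) with $\bar A$ Schur, and let $q=\dim\xi$.

Write $\sigma^i|_k\gamma^i$ for the strategy that follows $\sigma^i$ before time $k$ and $\gamma^i$ from then on.

**Definition 2.** A Nash equilibrium $\gamma$ is *perfect* if
$$\begin{aligned}
J^1(\sigma^1|_k\gamma^1,\gamma^2)&\le J^1(\sigma^1,\gamma^2),\\
J^2(\sigma^1|_k\gamma^1,\sigma^2|_k\gamma^2)&\le J^2(\sigma^1|_k\gamma^1,\sigma^2),
\end{aligned}\tag{21}$$
with finite left sides, for all $k,\sigma^1,\sigma^2$ that produce square integrable inputs before time $k$.

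Let $e_j$ be the actual input of controller 1 minus the input prescribed by $\gamma^1$. We say that $\gamma^1$ has *time-invariant linear reactions* if it prescribes $f_k+\sum_{j<k}\phi_{k-j}e_j$ at time $k$. With $\phi_0=I$, this means $a=\phi e$.

Put $E=\bar A^\top\Pi^2\mathsf B_1+\mathsf C^\top S_2$ and
$$M(\zeta)=\sum_{i\ge0}M_i\zeta^{-i}=-H^{-1}\mathsf B_2^\top\big[\Pi^2\mathsf B_1+(\zeta I-\bar A^\top)^{-1}E\big].\tag{22}$$
Let $[M\phi]_+$ be the part of the Fourier series of $M\phi$ with strictly positive powers of $\zeta$. For $\varphi=(\phi;\psi)$, define
$$\mathcal L(\varphi)=\sum_{j\ge0}(\phi_j^\top\Gamma^1+\psi_j^\top\Gamma^2)\bar A^j,\qquad \mathcal Z=\sum_{k\ge0}\operatorname{Im}\Xi_k\subseteq\mathbb R^q.$$

**Theorem 3.** Under Assumption 2, the following statements are equivalent.

1) The plan belongs to a perfect equilibrium in which $\gamma^1$ has time-invariant linear reactions.

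2) There is a real matrix polynomial $\phi^a$ of degree at most $2q$, with $\phi^a(0)=I$, such that $\varphi^a=(\phi^a;[M\phi^a]_+)$ satisfies
$$\mathcal L(\varphi^a)\mathcal Z=0,\qquad \operatorname{rank}\varphi^a(\lambda)=m_1\ \text{ for each eigenvalue }\lambda\text{ of }\bar A.\tag{23}$$

In that case one can take $a=\phi e$ and $u^2=K\xi+\psi e$ with stable rational $\phi,\psi$.

*Proof.* See Appendix C. ∎

**Corollary 2.** Fix $\beta$, the sensors, the noise and the input weights. Consider the data $(A,B_1,B_2,Q_1,Q_2)$ for which the zero plan satisfies Assumption 2. For Lebesgue-almost all such data, the zero plan satisfies (23). Hence a linear perfect equilibrium exists.

*Proof.* See Appendix D. ∎

## IV. Numerical Example

*Finite horizon.* Take a scalar system with $N=1$, $\mu=0$, $R_2=2$, and all other data equal to 1. Theorem 1 of [1] gives $u^1_1=\mathbb E[u^2_1\mid\mathcal F^1_1]=-\hat x^1_1/3$. Then
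$$\mathbb E[2u^2_1+x_2\mid\mathcal F^1_1]=-\hat x^1_1/3\ne0.$$
Controller 2 can therefore lower its cost by changing its last input, so this pair is not an equilibrium.

By contrast, (12) and (13) hold, for every real $m$, with
$$f_0=1.7m,\qquad f_1=-\tfrac25\big(m+\tfrac12y^1_0\big),$$
$$u^2_0=-0.7m,\qquad u^2_1=-\tfrac13(\hat x^2_1+f_1)-\tfrac{91}6(u^1_0-f_0).$$
The cost $J^1$ equals a constant plus $4.74m^2$. This game thus has a continuum of affine equilibria with different costs.

*Failure of (E).* Take $B_1=B_2=I_2$, $S_1=\operatorname{diag}(1,6)$, $R_2=\operatorname{diag}(6,1)$ and
$$P^1=\begin{bmatrix}1&3\\3&9\end{bmatrix},\qquad P^2=\begin{bmatrix}9&3\\3&1\end{bmatrix}.$$
Every entry of $\Theta$ equals $7/2$, so (E) fails.

*Infinite horizon.* In unscaled variables, take $\beta=16/25$, $A=B_1=B_2=5/4$ and $C_i=1$. Let $(Q_1,S_1,R_1)=(3,8,24)$ and $(Q_2,R_2)=(1/2,1)$. Consider
$$u^1_k=s_k,\qquad u^2_k=-\tfrac12\hat x^2_k-\tfrac23s_k,\qquad s_{k+1}=\tfrac58s_k-\tfrac98(u^1_k-s_k),\quad s_0=0.$$
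After scaling, $\phi=(1-1.4\zeta)/(1-0.5\zeta)$ and $\psi=[M\phi]_+=0.6\zeta/(1-0.5\zeta)$. Any finite-cost deviation raises $J^1$ by $22.4\sum_k\beta^k\,\mathbb E(u^1_k-s_k)^2$, and the equilibrium is perfect.

## V. Conclusion

We characterized all equilibrium outcomes and all affine equilibria of the finite-horizon game. For fully actuated controllers, condition (E) guarantees existence for all horizons, sensors and statistics, and it is sharp when $A$ is invertible and not a multiple of $I$. For the discounted game we obtained an exact criterion for perfect equilibria with time-invariant linear reactions.

The gains of Theorem 2 come from a fixed point rather than a closed formula, and the finite-horizon equilibria are not claimed to be perfect. We have not determined which finite-horizon games outside Corollary 1 and Theorem 2 have an equilibrium.

## Appendix

### A. Proof of Theorem 1

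*Part 1, necessity.* Whatever controller 2 does, $\gamma^1$ produces $u^1_k=f_k(y^1_{<k})$. Hence $g$ must minimize $J^2(f,\cdot)$. Changing $u^1_N$ changes no other input, and the first-order condition for this change is (11).

*Part 1, sufficiency.* Under $(f,g)$, let $\kappa_k(y^1_{<k})$ be the conditional expectation of the cost of controller 1 from stage $k$ on. Choose a finite, nonnegative Borel version. Fix a vector $h$ with $|h|_{R_1}=1$.

Let $\gamma^1=f$. Let $\gamma^2$ follow $g$, with one exception: if controller 1 first departs from $f$ at a time $k<N$, then $u^2_{k+1}=\sqrt{\kappa_k}\,h$. The outcome is $(f,g)$, so controller 2 cannot gain.

Run any other strategy of controller 1 on the same noise, and let $\tau$ be its first departure time. The two trajectories agree until $\tau$. The event $\{\tau=k\}$ is determined by $y^1_{<k}$ along the trajectory of $(f,g)$.

If $\tau=k<N$, controller 1 pays at least $|u^2_{k+1}|^2_{R_1}=\kappa_k$ from stage $k$ on. If $\tau=N$ and the departure is $a_N$, then (11) shows that its conditional cost rises by $a_N^\top(S_1+B_1^\top P^1B_1)a_N$. Summing over these events shows that the deviation does not lower $J^1$.

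*Part 2.* After substitution of the inputs of controller 2, the map $(\nu_{<k},a_{<k})\mapsto(y_{<k},u^1_{<k})$ is a triangular affine bijection. So $r_k$ is affine in $(\nu_{<k},a_{<k})$. By Lemma 1, $\gamma^2$ is a best response exactly when $a=0$ implies $r=0$ almost surely. Since $\nu$ is nondegenerate, this is (12).

Let $D_j$ be the bracket in (13). Substituting (12) into (10) and conditioning on $\mathcal G_j$ gives
$$J^1-J^1_*=2\sum_j\mathbb E[a_j^\top D_j\bar\xi_j]+\mathbb E\,\mathcal Q(a,r).$$
This is nonnegative for all adapted square integrable $a$ exactly when every $D_j\bar\xi_j$ vanishes almost surely. That is (13). All other deviations have infinite cost. ∎

### B. Proof of Theorem 2

In this proof, $B=B_2$ and $R=R_2$.

*Step 1: a solution gives an equilibrium.* Let $z_k$ follow the filter recursion in (14), and take the plan $f_k=F_kz_k$. Put $d_k=\hat x^2_k-z_k$. For an arbitrary input $u^2_k=\hat K_kz_k+\tilde u_k$,
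$$\begin{aligned}
z_{k+1}&=\hat A_kz_k+L_kC_1d_k+L_k\nu^1_k,\\
d_{k+1}&=(A-L_kC_1)d_k+B\tilde u_k+G_k\nu_k-L_k\nu^1_k.
\end{aligned}$$
Controller 2 observes $(z_k,d_k)$. With continuation cost $V_{k+1}\ge0$, its problem at stage $k$ is strictly convex. Equations (17) and (18) say that $\tilde u_k=\tilde K_kd_k$ satisfies the first-order condition. Backward induction with (16) shows that this is a best response.

Under this response, suppose that $d_k$ is centered Gaussian, independent of $\mathcal F^1_k$, with covariance $\Delta_k$. The innovation $\iota_k=C_1d_k+\nu^1_k$ has covariance $\Upsilon_k$, and
$$d_{k+1}=(A+B\tilde K_k)d_k+G_k\nu_k-L_k\iota_k.$$
Since $\operatorname{Cov}(G_k\nu_k,\nu^1_k)=A\Sigma_kC_1^\top$, the gain (15) makes $d_{k+1}$ orthogonal to $\iota_k$. The hypothesis therefore passes to $k+1$, and $z_k=\hat x^1_k$ for all $k$.

It follows that $\mathbb E[x_{N+1}\mid\mathcal F^1_N]=\hat A_Nz_N$. So (19) gives (11), and Theorem 1 applies.

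*Step 2: the fixed-point map.* The gains at time $N$ are explicit. Given $\tilde K=(\tilde K_0,\dots,\tilde K_{N-1})$, solve (15) forward and (16), (17), (19) backward. All results are continuous in $(\tilde K,\epsilon)$, and $Z_k\succeq0$. Put
$$\varrho=\Delta_kC_1^\top\Upsilon_k^{-1}C_1,\quad \varsigma=(\Delta_k+\Sigma_k)C_1^\top\Upsilon_k^{-1}C_1,\quad W=B^\top Z_{k+1}B,\quad U=B^\top Y_{k+1}B.$$
Then $L_kC_1=B\tilde K_k\varrho+A\varsigma$. Hence (18) says that $\tilde K_k$ solves the linear equation
$$R\Lambda+W\Lambda(I-\varrho)+U\Lambda\varrho=-B^\top Z_{k+1}A(I-\varsigma)-B^\top Y_{k+1}A\varsigma.\tag{24}$$

Since $0\preceq C_1\Delta_kC_1^\top\prec\Upsilon_k$, the eigenvalues $\rho_j$ of $\varrho$ lie in $[0,1)$. Triangularize $\varrho$ by an orthogonal matrix. Equation (24) can then be solved column by column, with diagonal blocks
$$R+(1-\rho_j)W+\rho_jU.$$

Take $\epsilon=0$. For $k=N-1$ these blocks are $T(\rho_j)$, which are invertible by (E). For $l<N$ we have $\hat A_l=0$ and $\hat K_l=0$, so (16) gives $Y_l=Q_2$. For $k\le N-2$ the blocks are therefore positive definite. Thus (24) has a unique solution $\Lambda_k$, and $\tilde K\mapsto(\Lambda_k)_{k<N}$ is continuous.

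*Step 3: an invariant set.* Keep $\epsilon=0$. We find radii $c_k$ such that $\|\Lambda_k\|\le c_k-1$ whenever $\|\tilde K_j\|\le c_j$ for all $j$.

In case (a), we choose the radii forward in time. The matrix $\Delta_k$ depends only on $\tilde K_{<k}$, so it ranges over a compact set once $c_0,\dots,c_{k-1}$ are fixed. For $k=N-1$ this bounds $\Lambda_k$, because $Y_N$ and $Z_N$ are constant.

For $k\le N-2$ we need a bound that is uniform in $Z_{k+1}$. Use $A=BB^+A$ and substitute $\Lambda'=\Lambda(I-\varrho)+B^+A(I-\varsigma)$. Equation (24) becomes
$$W\Lambda'+R\Lambda'(I-\varrho)^{-1}+U\Lambda'\varrho(I-\varrho)^{-1}=D,$$
where $U=B^\top Q_2B$ and $D$ is a continuous function of $\Delta_k$ alone. After triangularization, $W$ occurs only in the diagonal blocks
$$W+\frac{R+\rho_jU}{1-\rho_j}\succeq R.$$
Their inverses have norm at most $\|R^{-1}\|$. So $\Lambda'$ and $\Lambda_k$ are bounded uniformly in $W\succeq0$, and this determines $c_k$.

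In case (b), we choose the radii backward in time. We have
$$C_1\varsigma=(I-Q_{v^1}\Upsilon_k^{-1})C_1,\qquad C_1\varrho=\big(I-(C_1\Sigma_kC_1^\top+Q_{v^1})\Upsilon_k^{-1}\big)C_1.$$
Since $C_1$ is injective, $(\varrho,\varsigma)$ stays in a bounded set independent of $\tilde K$. On its closure, the eigenvalues of $\varrho$ lie in $[0,1]$, so all diagonal blocks remain invertible. By (16) and the formula for $L_jC_1$, the matrix $Z_{k+1}$ is bounded in terms of $c_{k+1},\dots,c_{N-1}$. Compactness bounds $\Lambda_k$ and determines $c_k$.

In both cases, a compact product of balls is mapped into its interior. By continuity, the map is still defined on this set, and maps it into itself, for small $\epsilon>0$. Brouwer's theorem gives a fixed point. This proves part 1.

*Step 4: affine strategies.* Take $\chi_k=z_k$, so that $\bar\xi_j=(z_j;z_j)$. By (8), (17) and (19),
$$\mathbb E[\Gamma^2_N\xi^*_N\mid\mathcal G_j]=\epsilon^{N-j}\big(B^\top P^1-R_1R^{-1}B^\top P^2\big)\Theta^{-1}A\,z_j.$$
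Under the hypotheses of part 2, the matrix multiplying $z_j$ has a left inverse. The vector $\Gamma^1_j\bar\xi_j$ is also linear in $z_j$. So for $j<N$ we can solve (13) using $\Psi_{Nj}$ alone. For $j=N$, equation (13) is (11). This proves part 2.

*Step 5: the converse.* Suppose first that $\Theta$ is singular. Take $N=0$ and $A\mu\notin\operatorname{Im}\Theta$. The two first-order conditions would give $\Theta\,\mathbb Ex_1=A\mu$, which is impossible.

Otherwise, $\ell^\top T(\rho)=0$ for some real $\ell\ne0$ and some $\rho\in(0,1)$. Take $N=2$, and write $Y,Z$ for the matrices (20). The row vector
$$\eta^\top=\ell^\top B^\top(Y-Z)A$$
is nonzero, since otherwise $\ell^\top T(0)=0$. Choose $c\neq0$ neither parallel to $\eta$ nor an eigenvector of $A^\top$. Set
$$C_1=c^\top,\qquad C_2=I,\qquad Q_v=I,\qquad \Sigma_0=sI.$$

The inputs at time 0 are constants. Hence $\Delta_1=\operatorname{Cov}(\hat x^2_1-\hat x^1_1)$ depends neither on the strategies nor on $Q_w$. After the measurements at time 0, the covariance of $x_0$ is at least $s(I-cc^\top/c^\top c)$ for controller 1 and at most $I$ for controller 2. As $s\to\infty$, it follows that $c^\top\Delta_1c\to\infty$, while $\Sigma_1-Q_w$ stays bounded. We can therefore choose $s$ and $Q_w\succ0$ so that
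$$\frac{c^\top\Delta_1c}{c^\top(\Delta_1+\Sigma_1)c+1}=\rho.\tag{25}$$

Suppose that an equilibrium exists. The first-order conditions at time 2 give
$$\mathbb E[Q_2x_2+A^\top P^2x_3\mid\mathcal F^2_2]=Y\hat x^1_2+Z(\hat x^2_2-\hat x^1_2).$$
The input $u^2_1$ affects no measurement used by controller 1. Its first-order condition is therefore
$$Ru^2_1+B^\top\mathbb E[Zx_2+(Y-Z)\hat x^1_2\mid\mathcal F^2_1]=0.\tag{26}$$
Put $\theta=c^\top(\hat x^2_1-\hat x^1_1)$ and $h=\mathbb E[u^2_1\theta]$. The variable $\theta$ is centered Gaussian and independent of $y^1_0$. By (25), $\mathbb E[\theta\mid\mathcal F^1_2]=\rho(\theta+\nu^1_1)$. Consequently, even for nonlinear strategies,
$$\mathbb E[x_2\theta]=A\Delta_1c+Bh,\qquad \mathbb E[\hat x^1_2\theta]=\rho\,(A\Delta_1c+Bh+A\Sigma_1c).$$
Multiply (26) by $\theta\ell^\top$ and take expectations. The term $\ell^\top T(\rho)h$ vanishes, leaving
$$\ell^\top B^\top\big((1-\rho)Z+\rho Y\big)A\Delta_1c+\rho\,\eta^\top\Sigma_1c=0.\tag{27}$$

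This is a condition on the data alone. If it fails, there is no equilibrium. If it holds, add a small multiple of $\eta_\perp c^\top+c\eta_\perp^\top$ to $Q_w$, where $\eta_\perp\neq0$ is the component of $\eta$ orthogonal to $c$. This preserves $\Delta_1$ and (25) but changes $\eta^\top\Sigma_1c$, so (27) fails. ∎

### C. Proof of Theorem 3

Let $\mathbb L^2$ be the space of processes with $\mathbb E\sum_k|\cdot|^2<\infty$. Let $p$ be the characteristic polynomial of $\bar A$. By (22), $pM$ is a polynomial.

*Step 1: preliminaries.* Detectability of $(A,C)$ makes $(\Sigma_k)$ summable. If $J^1<\infty$, then $u^1,u^2,Q_1^{1/2}x\in\mathbb L^2$. Assumption 2 then gives $x,\chi,a,r\in\mathbb L^2$. Thus (10) remains valid, because the boundary term tends to zero.

The same argument without noise gives $\mathcal Q(a,r)\ge c\|(a,r)\|^2$ for some $c>0$. Hence $\mathcal Q(a,r)=\|\mathsf G(a;r)\|^2$, where $\mathsf G$ is stable, rational and of full column rank on the unit circle.

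The space $\mathcal Z$ is $\bar A$-invariant, since $\mathbb E[\bar\xi_{k+1}\mid\mathcal G_k]=\bar A\bar\xi_k$. Direct expansion and the Cayley–Hamilton theorem give
$$\mathcal L(\varphi h)=\sum_jh_j^\top\mathcal L(\varphi)\bar A^j,\qquad \mathcal L(p\varphi)=0.\tag{28}$$

*Step 2: the two optimization problems.* Let $\phi$ be square summable, and let controller 1 comply from time $k$ on. Then $(a_j)_{j\ge k}$ is $\mathcal F^2_k$-measurable and belongs to $\mathbb L^2$. If $J^2<\infty$, detectability gives $\xi\in\mathbb L^2$. Telescoping with $\Pi^2$ shows that, up to terms unaffected by $(r_j)_{j\ge k}$,
$$J^2=\mathbb E\sum_{j\ge k}\big(|r_j|^2_H+2r_j^\top\mathsf B_2^\top\Pi^2\mathsf B_1a_j+2\xi_j^\top Ea_j\big).$$
Substituting the dynamics of $\xi$ turns this, up to such terms, into
$$\mathbb E\sum_{j\ge k}\Big|r_j-\sum_{i\ge0}M_ia_{j+i}\Big|^2_H.$$
So the second inequality in (21) holds exactly when $r=\psi e$, with $\psi=[M\phi]_+$, after every square integrable history.

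In that case $r$ is a strictly causal linear function of $a$. With $\varphi=(\phi;\psi)$, Lemma 1 gives
$$J^1=J^1_*+2\sum_k\mathbb E[e_k^\top\mathcal L(\varphi)\bar\xi_k]+\mathbb E\|\mathsf G\varphi e\|^2.\tag{29}$$
This holds for adapted $e\in\mathbb L^2$ with finitely many nonzero terms. If $\varphi$ is stable and rational, it holds for all adapted $e\in\mathbb L^2$.

*Step 3: necessity.* Finiteness of $J^1$ after a single deviation makes $\phi$ square summable, so Step 2 applies. Single deviations in (29) give $\mathcal L(\varphi)\mathcal Z=0$.

Suppose that $\varphi(\lambda)v=0$ with $|\lambda|<1$ and $v\ne0$. Then $\lambda\ne0$, and
$$\varphi'=\varphi v\,\frac{1-\bar\lambda\zeta}{1-\zeta/\lambda}$$
is square summable, with $\|\mathsf G\varphi'\|=|\lambda|\,\|\mathsf G\varphi v\|<\|\mathsf G\varphi v\|$. Its real and imaginary parts are produced by deterministic deviations with $e_0=\operatorname{Re}v$ and $e_0=\operatorname{Im}v$. Every real multiple of these deviations is available, so the Nash property forces their linear terms in (10) to vanish. One of the two therefore costs less than complying from time 1 after the same $e_0$. This contradicts (21).

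Now write $\phi=\phi^a+\zeta p^2b$, with $\deg\phi^a\le2q$ and $b$ square summable. Then $\varphi-\varphi^a=\zeta p\,(pb;\,pMb)$. By (28), $\varphi^a$ satisfies (23).

*Step 4: reduction of sufficiency.* It is enough to construct a stable rational $\varphi=(\phi;\psi)$ such that:

(i) $\phi(0)=I$, $\psi=[M\phi]_+$ and $\mathcal L(\varphi)\mathcal Z=0$;

(ii) $(\mathsf G\varphi)^{\mathsf H}(\mathsf G\varphi)$ equals a constant $\Omega$ on the unit circle;

(iii) $\varphi$ has full column rank on $|\zeta|\le1$.

Indeed, a stable rational matrix with property (iii) has a stable left inverse [14]. Every finite-cost deviation therefore has $e\in\mathbb L^2$. Equation (29) becomes $J^1=J^1_*+\mathbb E\sum_k|e_k|^2_\Omega$, which proves the first inequality in (21). Step 2 proves the second.

Take a right coprime polynomial factorization $M=\psi^c(\phi^c)^{-1}$, and put $\varphi^c=(\phi^c;\psi^c)$. There is a unimodular polynomial matrix $\mathbf U$ with $\mathbf U\varphi^c=(I;0)$ [13, Ch. 6]. Write $\mathbf U\varphi^a=(\alpha;\vartheta)$. By (28), $\varphi^a+\zeta p\varphi^cb$ satisfies (i) for every stable rational $b$.

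*Step 5: property (ii).* Take a realization, with $\mathbf A$ Schur,
$$[\mathsf G\varphi^a,\ \zeta p\mathsf G\varphi^c]=[\mathbf D,\ 0]+\zeta\mathbf C(I-\zeta\mathbf A)^{-1}[\mathbf B_a,\ \mathbf B_b].$$
When $\mathbf A_{\mathbf K}=\mathbf A+\mathbf B_b\mathbf K$ is Schur, let $\mathbf X_{\mathbf K}$ solve $\mathbf X=\mathbf C^\top\mathbf C+\mathbf A_{\mathbf K}^\top\mathbf X\mathbf A_{\mathbf K}$. Fix a real invertible matrix $O$, put $\mathbf B_t=\mathbf B_b+t\mathbf B_aO$, and consider
$$tO^\top\mathbf D^\top\mathbf C+\mathbf B_t^\top\mathbf X_{\mathbf K}\mathbf A_{\mathbf K}=0.\tag{30}$$

For $t=0$, minimize the output energy of $(\mathbf A,\mathbf B_b,\mathbf C)$ over square summable inputs. This problem is coercive, because $\zeta p\mathsf G\varphi^c$ has full column rank on the unit circle. Its minimizer is unique and linear in the initial state. By the principle of optimality it is a state feedback $\mathbf K_0$, which is stabilizing and satisfies (30). Coercivity also gives $\mathbf B_b^\top\mathbf X_{\mathbf K_0}\mathbf B_b\succ0$.

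Differentiating the Lyapunov equation and using (30) shows that $\mathbf X_{\mathbf K}$ has zero derivative at $\mathbf K_0$. The derivative of (30) in $\mathbf K$ is therefore multiplication by $\mathbf B_b^\top\mathbf X_{\mathbf K_0}\mathbf B_b$. The implicit function theorem gives solutions $\mathbf K_t\to\mathbf K_0$ as $t\to0$. Put
$$b_t=I+\zeta\mathbf K_t(I-\zeta\mathbf A_{\mathbf K_t})^{-1}\mathbf B_t.$$
On the closed disc, $b_t\to b_0$ uniformly. The matrix $b_0$ does not depend on $O$, and it has the stable inverse $I-\zeta\mathbf K_0(I-\zeta\mathbf A)^{-1}\mathbf B_b$.

The function $\mathsf G(t\varphi^aO+\zeta p\varphi^cb_t)$ has the realization $(\mathbf A_{\mathbf K_t},\mathbf B_t,\mathbf C,t\mathbf DO)$. Its autocorrelation at lag $j\ge1$ is the left side of (30) times $\mathbf A_{\mathbf K_t}^{j-1}$, which is zero. So for small $t>0$,
$$\varphi_t=\varphi^a+\zeta p\varphi^cb_t(tO)^{-1}$$
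satisfies (i) and (ii).

*Step 6: property (iii) when $\vartheta\not\equiv0$.* At each zero $\lambda$ of $\zeta p$, write $\vartheta=(\zeta-\lambda)^{d}\vartheta_\lambda$ with $\vartheta_\lambda(\lambda)\ne0$. The matrix $\varphi^a(\lambda)$ is injective, by (23) or by $\phi^a(0)=I$. Hence $\alpha(\lambda)$ is injective on the proper subspace $\ker\vartheta_\lambda(\lambda)$.

We choose $O$ so that all the pairs
$$\big(Ob_0(\lambda)^{-1}\alpha(\lambda),\ \vartheta_\lambda(\lambda)\big)\tag{31}$$
are observable. To see that this is possible, fix $\lambda$. Take a basis $k_1,\dots,k_l$ of $\ker\vartheta_\lambda(\lambda)$ and a vector $k_{l+1}$ outside it. Some complex $O$ maps $b_0(\lambda)^{-1}\alpha(\lambda)k_i$ to $k_{i+1}$ for all $i\le l$. No eigenvector then lies in the kernel. So some minor of the observability matrix is a nonzero polynomial in $O$, and almost every real $O$ works for all $\lambda$ at once.

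Suppose that (iii) fails for $\varphi_{t_j}$ along a sequence $t_j\downarrow0$. Multiplying by $\mathbf U$ gives points $|\zeta_j|\le1$ and unit vectors $v_j$ with
$$\alpha(\zeta_j)Ov_j+s_jb_{t_j}(\zeta_j)v_j=0,\qquad \vartheta(\zeta_j)Ov_j=0,\qquad s_j=\zeta_jp(\zeta_j)/t_j.$$
The inverses of $b_{t_j}$ are uniformly bounded, so $(s_j)$ is bounded. Along a subsequence, $s_j\to s$, $v_j\to v$, and $\zeta_j$ tends to a zero $\lambda$ of $\zeta p$.

We have $\zeta_j\ne\lambda$, since $\varphi^a(\lambda)$ is injective. So $\vartheta$ may be replaced by $\vartheta_\lambda$ in the second equation. In the limit, $Ov$ lies in $\ker\vartheta_\lambda(\lambda)$ and is an eigenvector of the first matrix in (31), with eigenvalue $-s$. This contradicts observability.

*Step 7: the case $\vartheta\equiv0$.* Now $\varphi^a=\varphi^c\alpha$, and $\det\alpha$ is coprime to $p$ by (23). Thus $\alpha$ is invertible modulo $p$, and (28) gives $\mathcal L(\varphi^c)\mathcal Z=0$. Take
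$$\varphi=\det(I-\zeta\bar A)\,\varphi^c\,b_0\,\alpha(0).$$
It satisfies $\varphi(0)=(I;0)$ and $\psi=M\phi$, so (28) gives (i). On the unit circle $|\det(I-\zeta\bar A)|=|\zeta p|$, so Step 5 with $t=0$ gives (ii). Each factor is injective on the closed disc, which gives (iii). ∎

### D. Proof of Corollary 2

Suppose that $\bar A$ has simple nonzero eigenvalues. For each eigenvalue $\lambda$, choose $v,w$ with $\bar Av=\lambda v$, $w^\top\bar A=\lambda w^\top$ and $w^\top v=1$. Try $\phi^a=I+\zeta ph$ with $\deg h<q$. Then $\phi^a(\lambda)=I$, so the rank condition in (23) holds. Also $[M\phi^a]_+=\zeta(pM)h$, and the residue of (22) at $\lambda$ gives
$$\mathcal L(\varphi^a)v=\Gamma^1v-\lambda p'(\lambda)\,(w^\top\mathsf B_2H^{-1}\Gamma^2v)\,h(\lambda)^\top E^\top v.$$
Assume that, for every $\lambda$,
$$E^\top v\ne0,\qquad w^\top\mathsf B_2H^{-1}\Gamma^2v\ne0.\tag{32}$$
We can then choose $h(\lambda)$ to make $\mathcal L(\varphi^a)v=0$, with conjugate values at conjugate eigenvalues. Lagrange interpolation gives a real $h$, and (23) holds.

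It remains to check these conditions for almost all data. We may assume that $Q_2\succ0$ and that $(A,B_2)$ is controllable. For the zero plan, $\Pi^2\succ0$ and
$$\bar A=(I+B_2R_2^{-1}B_2^\top\Pi^2)^{-1}A,\qquad Q_2=\Pi^2-A^\top\Pi^2\bar A.$$
The triples $(A,B_2,\Pi^2)$ for which $\bar A$ has a zero or repeated eigenvalue form a null set. Its image under the smooth map $(A,B_2,\Pi^2)\mapsto(A,B_2,Q_2)$ is null as well.

Fix $(A,B_2,Q_2)$ outside this image. Then $E^\top v=\lambda B_1^\top\Pi^2v$ is nonzero for almost every $B_1$. The second quantity in (32) is a constant plus
$$\lambda\,(B_2H^{-1}B_2^\top w)^\top\Pi^1v.$$
Controllability gives $B_2H^{-1}B_2^\top w\ne0$, so this is a nonzero linear functional of the symmetric matrix $\Pi^1$. The Lyapunov equation makes $Q_1\mapsto\Pi^1$ an affine bijection of symmetric matrices. Hence (32) holds for almost every $(B_1,Q_1)$, and Fubini's theorem completes the proof. ∎
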